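# The exact routing factor of the deep-discount linear program

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution to the single-sink deep-discount problem pays a building cost for its discounts and a routing cost for its flow. Garg, Khandekar, Konjevod, Ravi, Salman and Sinha round a natural linear program and compare each cost with its own fractional counterpart. We ask how small the loss in routing cost can be if the building cost may grow by an arbitrary constant factor. With no restriction on the number of discount types, the infimum is exactly $\rho=3.3044\ldots$, the root above 1 of $2\rho-1=\rho\ln(\rho^2/2)$. Our lower bound also shows that the integrality gap of the program is at least $\rho$. We know of no earlier lower bound above 2.

A stronger relaxation avoids this barrier. For fixed $\epsilon$ and a given building budget, we compute in polynomial time a solution whose expected routing cost is within $1+\epsilon$ of the best monotone tree that meets the budget. Its expected building cost is within a constant factor of the budget.

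## 1 Introduction

### 1.1 Motivation

A firm that ships goods from many sites to one plant can sign, on each leg of its network, a contract with a higher fixed fee and a lower rate per unit. Choosing contracts and routes is the *deep-discount* problem of Garg et al. [4], which is equivalent to single-sink buy-at-bulk up to a factor of two. The fees form the *building cost*, and the per-unit charges form the *routing cost*. The two often come from different budgets, and a firm may accept a large initial outlay to keep its daily bill low.

The analysis in [4] keeps the two costs apart. It loses a constant factor against the fractional building cost and $O(k)$ against the fractional routing cost, where $k$ is the number of discount types. Its main tool, the light approximate shortest-path tree (LAST) [12], can make every path nearly shortest at the price of a constant factor in weight. This suggests a question: *if we may overbuild by any constant factor, how close can we come to the fractional routing cost?*

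### 1.2 Our results

The analogy with LASTs suggests a factor of $1+\epsilon$. The answer is instead $\rho=3.3044\ldots$.

- Any fractional solution can be rounded so that the expected building cost grows by a factor $O(\epsilon^{-6})$ and the expected routing cost of each source by at most $\rho+\epsilon$ (Theorem 5.4).
- When the number of types is unrestricted, no constant loss in building cost gives a routing factor below $\rho$. The same instances show that the integrality gap is at least $\rho$, even with unit demands and equal edge lengths (Theorem 6.5).
- If we compare with integral monotone trees of a given building budget, a lifted program achieves routing factor $1+\epsilon$ and a constant building factor, both in expectation. It runs in polynomial time for fixed $\epsilon$ (Theorem A.1). Monotone trees are defined in Section 2 and include an optimal solution.

### 1.3 Previous work

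Guha, Meyerson and Munagala [10] gave the first constant approximation for single-sink buy-at-bulk. Talwar [16] refined the rounding of [4] and bounded the integrality gap by 216. These two roundings are the closest work to ours. Random sampling [11] later led to a ratio of 20.41 for splittable buy-at-bulk [9], and Goel and Post [7] found one tree that is good for all concave costs.

For rent-or-buy, sampling analyses bound the two costs separately, but each bound involves both optimal costs $B^*$ and $R^*$. A typical form is routing cost $2R^*+B^*/\theta$ with building cost $O(B^*+\theta R^*)$; see [2] and [18, Lemmas 5 and 6].

The lower bounds we know for the program are small. Steiner tree instances give $6/5$ [17], or 2 for the weaker undirected program. The logarithmic gap of Gholami and Hajiaghayi [6] is for the nonuniform problem, where the costs on different edges are unrelated.

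Our lower bound builds on the gadget of Zosin and Khuller [19] for directed Steiner tree (see also [13]), in which a terminal's flow deletes that terminal from a set. In an undirected graph a route can bypass this gadget through other terminals, and we determine the price of doing so at many scales at once. Our algorithms use filtering [14], ball selection [4], the tour-marking idea behind LASTs [12], and randomly shifted geometric scales as in [8]. The appendix uses path variables as in [3, 15] and the tree rounding of [5].

### 1.4 Outline of the paper

Section 2 gives definitions. Section 3 reduces building a network to choosing points where discounts become available. Sections 4 and 5 present and analyze the rounding. Section 6 proves the lower bound, and Section 7 lists open questions. The appendix treats the lifted program.

## 2 Problem definition and linear program

### 2.1 The deep-discount problem

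We are given a connected graph $G=(V,E)$ with lengths $l_e>0$, a sink $t$, and sources $S\subseteq V\setminus\{t\}$ with demands $\mathrm{dem}_v>0$. The discount types have prices $0=p_0<\dots<p_{k-1}$ and rates $1=r_0>\dots>r_{k-1}>0$.

A *solution* gives each edge a type $i(e)$ and each source a path to $t$. Its building cost is $\sum_e p_{i(e)}l_e$. Let $\mathrm{route}(v)$ be the sum of $r_{i(e)}l_e$ along the path of $v$. The routing cost is $\sum_v\mathrm{dem}_v\,\mathrm{route}(v)$.

A *monotone tree* is a solution whose paths form a tree and have nondecreasing types toward $t$. Some monotone tree minimizes the total cost [4, Theorem 3.2]. Our algorithms return trees that need not be monotone, and our lower bound applies to all solutions.

### 2.2 The linear program

Replace each edge by two opposite arcs. A *fractional solution* consists of values $z_a^i\in[0,1]$ and, for each source $v$, a random simple path $P_v$ to $t$ with nondecreasing types, such that
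$$\Pr[P_v\text{ uses arc }a\text{ with type }i]\le z_a^i .$$
Write $B=\sum_{a,i}p_iz_a^il_a$. Let $C_v$ be the expected cost of routing one unit along $P_v$, and put $R=\sum_v\mathrm{dem}_vC_v$. The minimum of $B+R$ is denoted $\mathrm{LP}$.

This is the path form of the relaxation in [4, Figure 2], with constraint (i) read as a net outflow of one. Indeed, constraints (ii) and (iii) there make each commodity a flow in $k$ copies of $G$, with free arcs from each copy to the next. Flow decomposition and removal of loops give polynomially many paths.

### 2.3 The constant

The function $2y-1-y\ln(y^2/2)$ is concave, is positive at 1, and tends to $-\infty$. Let $\rho$ be its unique root above 1.

**Lemma 2.1** *For all $y>0$, we have $2y-1\ge\rho\ln(y^2/2)$.*

**Proof.** The difference of the two sides is convex. It vanishes at $y=\rho$, and so does its derivative. ∎

## 3 Anchors and backbones

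Throughout, $0<\epsilon\le 1/10$. We view each edge as a continuous segment. Thus distances $d$ and closed balls $\mathrm{Ball}(v,h)$ also refer to interior points of edges. We add a formal type $k$ with $r_k=0$, which stands for having reached the sink.

### 3.1 Pruning the discount types

Group the types $i\ge1$ by $\lceil\log_2p_i\rceil$, and replace each by the highest type in its group. In an integral or fractional solution this preserves monotonicity, at most doubles the building cost, and increases no routing cost. After renumbering, we may therefore assume $p_1+\dots+p_i\le3p_i$.

Let $x_e^i$ be the sum of $z_a^{i'}$ over both arcs of $e$ and all $i'\ge i$. Let $\mu_i$ be the measure with density $x_e^i$ on $e$, and let $|\mu_i|$ be its total mass. In the pruned instance,
$$\sum_{i=1}^{k-1}p_i|\mu_i|\le3B.\tag{1}$$

### 3.2 From anchors to a tree

An *anchor system* consists of finite sets of points $W_0,\dots,W_k$, each containing $t$, with $S\subseteq W_0$ and $W_k=\{t\}$. A walk *holds level $i$* once it has visited $W_{i'}$ for some $i'\ge i$. Per unit length, it pays the rate of the highest level it holds. Let $\varphi(v)$ be the least cost of a walk from $v$ to $t$. Let $\mathrm{tour}(W)$ be the length of a shortest closed walk through $W$.

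A walk can thus carry a discount wherever it goes. The next lemma shows that a real network can imitate this.

**Lemma 3.1** *Given an anchor system, we can compute a random tree solution with expected building cost $O(1/\epsilon)\sum_{i=1}^{k-1}p_i\,\mathrm{tour}(W_i)$ and with $\mathbb E\,\mathrm{route}(v)\le(1+3\epsilon)\varphi(v)$ for every source $v$.*

**Proof.** Let $\varphi_i(u)$ be the least cost from $u$ to $t$ when level $i$ is held at the start. Then $\varphi_k=0$, and for $i<k$,
$$\varphi_i(u)=\min\{r_id(u,w)+\varphi_{i'}(w):\ i'>i,\ w\in W_{i'}\}.$$
Fix $i<k$. For $u\in W_i$, choose a minimizer $w(u)$ and put $\ell(u)=d(u,w(u))$. Since $t$ is a candidate, $\ell(u)\le d(u,t)$.

Lay a cable of type $i$ along a closed walk through $W_i$ of length $T\le2\,\mathrm{tour}(W_i)$. Scan the points of $W_i$ in order along this walk and mark the first. Thereafter, mark a point if its distance along the walk from the last marked point $u'$ exceeds $\epsilon\ell(u')$. From each marked point $u'$, lay a cable of type $i$ along a shortest path to $w(u')$. These cables have total length at most $T/\epsilon+T$, where the second term pays for the last marked point.

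Put $\kappa=(1+\epsilon)/(1-\epsilon)\le1+3\epsilon$. We show by downward induction on $i$ that each $u\in W_i$ can reach $t$ along the cables at cost at most $\kappa\varphi_i(u)$. Let $u'$ be the last marked point up to $u$, let $\ell=\ell(u')$, and let $w=w(u')\in W_{i'}$. Going through $u'$ and $w$ costs at most $(1+\epsilon)r_i\ell+\kappa\varphi_{i'}(w)$. On the other hand,
$$\varphi_i(u)\ge\varphi_i(u')-\epsilon r_i\ell=(1-\epsilon)r_i\ell+\varphi_{i'}(w).$$
This proves the claim.

Some cables may cover only part of an edge. Choose a uniform random point on each edge, and give the whole edge the highest type laid at that point, or type 0 if there is none. The expected building cost is at most that of the cables. The cable route of $v$ contains a $v$–$t$ path of whole edges, whose expected cost is at most that of the route. Finally, take a shortest-path tree to $t$ for the lengths $r_{i(e)}l_e$. ∎

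### 3.3 Backbones

The following is the ball selection of [4], in the form we need.

**Lemma 3.2** *Let $1\le i<k$ and $\delta>0$. Suppose each source $v$ has a radius $H(v)$ such that either $d(v,t)\le H(v)$, or the capacities $x^i$ support a flow of value $\delta$ from $\mathrm{Ball}(v,H(v))$ to $t$. Then we can compute $F_i\subseteq S\cup\{t\}$, containing $t$, such that $d(v,F_i)\le4H(v)$ for all $v$ and $\mathrm{tour}(F_i)\le8|\mu_i|/\delta$.*

**Proof.** Start with $F_i=\{t\}$ and $H(t)=0$. Scan the sources by nondecreasing radius, adding $v$ if $d(v,F_i)>4H(v)$. Distinct $v,v'\in F_i$ then satisfy $d(v,v')>2(H(v)+H(v'))$.

Contract the disjoint balls around the points of $F_i$, and call them terminals. The vector $x^i/\delta$ is feasible for the cut relaxation of the Steiner tree problem on these terminals. That relaxation has integrality gap at most 2 [1]. Hence some closed walk of length at most $4|\mu_i|/\delta$ visits all terminals. Cut it at its visits to terminals. A piece joining the balls of distinct $v,v'$ has length at least $d(v,v')-H(v)-H(v')\ge d(v,v')/2$. The bound follows. ∎

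We call $F_i$ a *backbone*. We always put $F_0=S\cup\{t\}$ and $F_k=\{t\}$.

## 4 The rounding algorithm

### 4.1 Building the solution: Overview

We place anchors so that every source can travel in rounds of geometrically growing length. A round starts at a source $v$ and follows one of its fractional paths. After length $b$ it picks up a discount at a sampled anchor. It continues to length $a=\rho b/2$. It then travels about $a$ more to a special source, called a *hub*, where it picks up another discount and starts the next round.

Hubs are chosen so that moving to one never increases the planned cost of the remaining rounds. Samples and hubs at a given scale are charged to fractional cable whose distance from the backbone is of that scale. Each piece of cable is therefore charged at only a few scales.

### 4.2 Scales and levels

Let $P_v(h)$ be the point reached by $P_v$ after length $h$, and let $\lambda_v(h)$ be the type used just after that point. From its arrival at the sink onward, $P_v(h)=t$ and $\lambda_v(h)=k$. Put $\bar r_v(h)=\mathbb E\,r_{\lambda_v(h)}$, so that $C_v=\int_0^\infty\bar r_v(h)\,dh$. For $i<k$ and any measurable set $Z$, feasibility gives
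$$\mu_i(Z)\ge\mathbb E[\text{length of }P_v\text{ inside }Z\text{ with type}\ge i].\tag{2}$$

Set $\delta=\epsilon^2/2$. Let $H_i(v)$ be the least $h$ with $\Pr[\lambda_v(h)\ge i]\ge\delta$. Unless $d(v,t)\le H_i(v)$, the tails of these paths supply the flow required by Lemma 3.2. We obtain backbones with
$$d(v,F_i)\le4H_i(v)\qquad(0\le i\le k).\tag{3}$$
The cases $i=0$ and $i=k$ are immediate.

Let $\gamma=\rho^2/2$ and $h_0=\epsilon\min_vC_v$. Draw $\theta$ uniformly from $[0,1]$ and put
$$a_m=h_0\gamma^{m+\theta},\qquad b_m=\rho a_m.$$
Then $b_m<a_{m+1}$ and $2a_{m+1}-b_m=(\rho-1)b_m$. The rounds are $m=0,\dots,M-1$, where $a_{M-1}$ is the first $a_m$ that exceeds the total length of $G$.

**Lemma 4.1** *For each source $v$ and round $m$, there are levels $j=j_m(v)$ and $i=i_{m+1}(v)$ and a set $\mathcal E_m(v)$ of paths of probability at least $\delta$, such that $\lambda_v(b_m)\ge j$ and $\lambda_v(a_{m+1})\ge i$ on $\mathcal E_m(v)$, and*
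$$(\rho-1)b_mr_j+b_{m+1}r_i\le(1+2\epsilon)\big[(\rho-1)b_m\bar r_v(b_m)+b_{m+1}\bar r_v(a_{m+1})\big].$$

**Proof.** Let $X=(\rho-1)b_mr_{\lambda_v(b_m)}$, $Y=b_{m+1}r_{\lambda_v(a_{m+1})}$ and $\nu=\mathbb E[X+Y]$. If $\nu=0$, take all paths and $j=i=k$.

Otherwise $X+Y\le(1+\epsilon)\nu$ with probability at least $\epsilon/(1+\epsilon)$. Split this event by the value of $\lfloor X/(\epsilon\nu)\rfloor$. There are at most $2+1/\epsilon$ classes, so one has probability at least $\delta$. Take this class, and let $j$ and $i$ be the lowest levels that occur in it at the two lengths. A path that maximizes $Y$ in the class has $X$ within $\epsilon\nu$ of its maximum. Hence $\max X+\max Y\le(1+2\epsilon)\nu$. ∎

Put $i_0(v)=0$, and note that $i_M(v)=k$. The *planned cost* from round $m$ onward is
$$\Psi_m(v)=\sum_{n=m}^{M-1}\big(b_nr_{i_n(v)}+(\rho-1)b_nr_{j_n(v)}\big).$$

### 4.3 Building the solution: Details

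Define the *shell* $Z_i(h)=\{u:\epsilon h<d(u,F_i)\le6h\}$, and let $\Lambda=4/(\epsilon^2\delta)$. Start with $W_i=F_i$. For each round $m$, write $b=b_m$ and $a=a_{m+1}$, and perform two steps.

1. **Hubs.** For each level $i$, scan the sources with $i_{m+1}(v)=i$ by nondecreasing $\Psi_{m+1}(v)$. Call $P\in\mathcal E_m(v)$ *covered* if $P(a)$ is within $2\epsilon a$ of $F_i$, or within $(1+2\epsilon)a$ of a hub already chosen in this scan. If the covered paths have probability less than $\delta/2$, make $v$ a hub and add it to $W_i$.
2. **Samples.** For each level $j<k$, draw $\lfloor\Lambda\mu_j(Z_j(b))/b\rfloor$ independent points of $Z_j(b)$ with distribution proportional to $\mu_j$. Add them to $W_j$.

After the last round, apply Lemma 3.1.

Let $\mathcal G_m(v)$ be the set of paths of $\mathcal E_m(v)$ that are covered just after $v$ is scanned. A hub covers all its own paths, so $\mathcal G_m(v)$ always has probability at least $\delta/2$. At level $k$ every path is covered by $F_k$, so $W_k$ remains $\{t\}$.

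## 5 Analysis

### 5.1 Building cost

**Lemma 5.1** *For $1\le i<k$, we have $\mathrm{tour}(W_i)=O(\epsilon^{-5})|\mu_i|$.*

**Proof.** Fix a round. When $v$ becomes a hub of level $i$, its uncovered paths have probability at least $\delta/2$. Let $A_v$ be the union of their pieces $P([a,(1+\epsilon)a])$.

Each piece stays farther than $\epsilon a$ from $F_i$. In particular it avoids $t$, so it has length $\epsilon a$ and type at least $i$. By (2), $\mu_i(A_v)\ge\epsilon\delta a/2$.

The set $A_v$ lies within $(1+\epsilon)a$ of $v$, and $d(v,F_i)\le4a$ by (3). Thus $A_v\subseteq Z_i(a)$. Also, $A_v$ is farther than $(1+\epsilon)a$ from every earlier hub of the scan. The sets $A_v$ are therefore disjoint, and the scan has at most $2\mu_i(Z_i(a))/(\epsilon\delta a)$ hubs.

Visiting these hubs by round trips from $F_i$ takes length at most $16\mu_i(Z_i(a))/(\epsilon\delta)$. Visiting the samples takes at most $12\Lambda\mu_i(Z_i(b))$. Each point lies in the shells of only $O(\log(1/\epsilon))$ rounds. Sum over the rounds and add $\mathrm{tour}(F_i)$. ∎

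### 5.2 Routing cost

**Lemma 5.2** *For fixed $\theta$ and every source $v$, we have $\mathbb E\,\varphi(v)\le(1+14\epsilon)\Psi_0(v)$.*

**Proof.** We describe a walk that begins each round $m$ at some source $v$ while holding level $i_m(v)$. Write $b=b_m$, $a=a_{m+1}$, $j=j_m(v)$, $i=i_{m+1}(v)$, and
$$T=\Psi_m(v)-\Psi_{m+1}(v)=b\,r_{i_m(v)}+(2a-b)r_j.$$
Say that the round *succeeds* if $d(u,P(b))\le2\epsilon b$ for some $P\in\mathcal G_m(v)$ and some $u$ that lies in $F_j$ or is a level-$j$ sample of this round.

Suppose no point of $F_j$ serves as $u$. Then $j<k$. As in Lemma 5.1, the pieces $P([b,(1+\epsilon)b])$ with $P\in\mathcal G_m(v)$ lie in $Z_j(b)$, and their union has $\mu_j$-measure at least $\epsilon\delta b/2$. It follows that $\Lambda\mu_j(Z_j(b))/b\ge1$, so there are at least $\Lambda\mu_j(Z_j(b))/(2b)$ samples. They all miss the union with probability at most $e^{-\Lambda\epsilon\delta/4}\le\epsilon$. Hence the round fails with probability at most $\epsilon$, whatever happened in earlier rounds.

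On success, walk from $v$ to $u$, a distance of at most $(1+2\epsilon)b$. Holding level $j$, continue to $P(a)$. If a hub covers $P$, go to that hub. Otherwise visit the nearby point of $F_i$ and return to $v$. The length after $u$ is at most $2a-b+6\epsilon a\le(1+6\epsilon)(2a-b)$. The round costs at most $(1+6\epsilon)T$.

On failure, make a round trip from $v$ to $F_j$, and then one to $F_i$. By (3) this costs at most $8b\,r_{i_m(v)}+8a\,r_j\le8T$.

In every case the round ends at a source $v'$ with $i_{m+1}(v')=i$, holding level $i$. The scanning order gives $\Psi_{m+1}(v')\le\Psi_{m+1}(v)$. By downward induction, the rounds from $m$ onward cost at most $(1+14\epsilon)\Psi_m(v)$ in expectation. At the end the walk holds level $k$, so it has visited $t$. ∎

**Lemma 5.3** $\mathbb E_\theta\Psi_0(v)\le(\rho+O(\epsilon))C_v$.

**Proof.** For any $c>0$, the substitution $h=c\gamma^{m+\theta}$ gives
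$$\mathbb E_\theta\sum_{m\in\mathbb Z}c\gamma^{m+\theta}\,\bar r_v(c\gamma^{m+\theta})=\frac{C_v}{\ln\gamma}.$$
The first term of $\Psi_0(v)$ is $b_0=O(\epsilon)C_v$. Bound the other terms by Lemma 4.1, and use $b_{m+1}=\rho a_{m+1}$. Their expected sum is at most
$$(1+2\epsilon)\frac{(\rho-1)+\rho}{\ln(\rho^2/2)}\,C_v=(1+2\epsilon)\rho\,C_v.\qquad∎$$

There are polynomially many rounds. Since $F_j\subseteq V$, the shell $Z_j(b)$ meets each edge in length at most $12b$. So there are $O(\Lambda k|E|)$ samples per round and level. Combining (1) with Lemmas 3.1 and 5.1–5.3, and rescaling $\epsilon$, we obtain the upper bound.

**Theorem 5.4** *Every fractional solution can be rounded to a random tree solution with expected building cost $O(\epsilon^{-6})B$ and with $\mathbb E\,\mathrm{route}(v)\le(\rho+\epsilon)C_v$ for every source $v$. The rounding does not use the demands. It takes polynomially many real arithmetic operations and random draws.*

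## 6 The lower bound

### 6.1 The instance

Fix $k\ge2$, and put $\Delta=20k^2$, $\tau=\Delta^k$ and $n=k\tau+2$. For a large integer $Q$, let
$$q_b=Q^{\Delta^{k-b}}\qquad(1\le b\le k).$$
Asymptotic notation in this section refers to $Q\to\infty$ with all other parameters fixed.

**Sources.** There is a source of unit demand for every array $J=(J_{s,\alpha})$, where $s\in[k]$, $\alpha\in[\tau]$ and $J_{s,\alpha}\in[q_s]$. The entries with first index $s$ form *block $s$*.

**Labels.** A *slot* is a triple $(b,s,\alpha)$ with $1\le s\le b\le k$ and $\alpha\in[\tau]$. A *label* $u$ gives each slot a set $u_{b,s,\alpha}\subseteq[q_s]$. The slot is *full* if this set has $q_s/q_b$ elements, and *reduced* if it has one fewer. In particular, a full slot $(s,s,\alpha)$ is a singleton.

**Layers.** The graph has layers $0,\dots,kn$. Layer 0 is $S$, and layer $kn$ is $\{t\}$. Edges join consecutive layers and have length $1/n$. The edges between layers $(b-1)n$ and $bn$ form *stage $b$*. Assign each slot $(b,s,\alpha)$ its own layer among $(b-1)n+2,\dots,bn-1$. For $0<\lambda<kn$, layer $\lambda$ has a vertex for each label in which the slots assigned to layers up to $\lambda$ are reduced and all other slots are full.

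**Edges.**

- A source $J$ is adjacent to a label $u$ of layer 1 if $J_{s,\alpha}\in u_{b,s,\alpha}$ for every slot.
- A label is adjacent to each label of the next layer that it contains slot by slot.
- Every label of layer $kn-1$ is adjacent to $t$.

An edge between labels changes at most one element of one slot. Slot $(b,s,\alpha)$ changes only in stage $b$.

**Types.** The rates are $r_i=1/(i+1)$. The prices are $p_0=0$ and $p_i=|S|\,q_i^{-\tau/8}$ for $1\le i<k$. Put $\mathcal H=1+\frac12+\dots+\frac1k$.

### 6.2 The fractional cost

**Lemma 6.1** $\mathrm{LP}\le(\mathcal H+o(1))|S|$.

**Proof.** Each source $J$ has $N=\prod\binom{q_s-1}{q_s/q_b-1}$ neighbors, where the product is over all slots. From each neighbor, follow the path to $t$ that reduces slot $(b,s,\alpha)$ by deleting $J_{s,\alpha}$. These paths are internally disjoint, since $J$ and any label on a path determine its first label.

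Choose one of the paths uniformly, and use type $b-1$ in stage $b$. Then $C_J=\mathcal H$. It suffices to buy type $b-1$ to extent $1/N$ on every forward arc of stage $b$.

The size of a layer of labels, divided by $N$, is a product over slots. With $m=q_s/q_b$, a full slot and a reduced slot contribute respectively
$$\binom{q_s}{m}\Big/\binom{q_s-1}{m-1}=q_b\qquad\text{and}\qquad\binom{q_s}{m-1}\Big/\binom{q_s-1}{m-1}\le2.$$

Let $1\le i<k$. In stage $i+1$, only slots with $b\ge i+1$ can be full. There are at most $k^2\tau$ slots, so the product is $O(q_{i+1}^{k^2\tau})=O(q_i^{\tau/20})$. Each label has at most $q_1\le q_i^{\tau/20}$ forward arcs. Type $i$ therefore costs $p_i\cdot O(q_i^{\tau/10})=o(|S|)$. ∎

### 6.3 The integral cost

Fix $K$, and consider a solution with building cost at most $K\cdot\mathrm{LP}=O(|S|)$. For $1\le i<k$, let $U_i$ be the set of labelled vertices incident with an edge of type at least $i$. Each such edge costs at least $p_i/n$, so $|U_i|=O(q_i^{\tau/8})$.

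Put $L=4nk^2$. Call a source $J$ *exceptional* if there are $1\le s\le b<k$, $u\in U_s$ and $w\in U_b$ such that, for every $\alpha$,
$$J_{s,\alpha}\in u_{b,s,\alpha}\qquad\text{and}\qquad|u_{b,s,\alpha}\setminus w_{b,s,\alpha}|\le L.$$

**Lemma 6.2** *Only $o(|S|)$ sources are exceptional.*

**Proof.** Fix $s$ and $b$, and choose $J$ uniformly. If $u,w$ are as above, then either $J_{s,\alpha}\in w_{b,s,\alpha}$ for at least half of the indices $\alpha$, or $J_{s,\alpha}\in u_{b,s,\alpha}\setminus w_{b,s,\alpha}$ for at least half. Take a union bound over $w$ in the first case, and over pairs $u,w$ in the second. Since $U_b\subseteq U_s$, the probability is at most
$$|U_b|\,2^\tau q_b^{-\tau/2}+|U_s|^2\,2^\tau(L/q_s)^{\tau/2}=o(1).\qquad∎$$

Now fix a source $J$ that is not exceptional. A path with more than $L$ edges costs more than $4k\ge\rho\mathcal H$, so assume that the path of $J$ has at most $L$ edges. Cut it at the sources it visits, and call the pieces *excursions*. The last excursion ends at $t$.

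**Lemma 6.3** *Consider an excursion, and let $a\ge1$ be an integer such that no earlier excursion uses a stage above $a$. Suppose the highest type on this excursion is $b>a$. Then it uses stage $b$, and all its edges before the first edge of stage $b$ have type at most $a$.*

**Proof.** Put $s=a+1\le b$. On each earlier excursion the singleton slots $(s,s,\alpha)$ do not change, so its two ends agree in block $s$. Hence the present excursion starts at a source that agrees with $J$ in block $s$. Every label $u$ that it reaches before traversing an edge of stage $b$ therefore has $J_{s,\alpha}\in u_{b,s,\alpha}$ for all $\alpha$.

The excursion contains a label $w\in U_b$. It joins $u$ to $w$ by at most $L$ edges between labels, so $|u_{b,s,\alpha}\setminus w_{b,s,\alpha}|\le L$. As $J$ is not exceptional, $u\notin U_s$.

Every edge traversed before stage $b$ is entered has such a label $u$ as an endpoint, so its type is at most $a$. Since some edge has type $b>a$, stage $b$ must be entered. ∎

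**Lemma 6.4** *For every integer $a_0$ with $4\le a_0<k$,*
$$\mathrm{route}(J)\ge\Big(1-\frac4{a_0}\Big)\rho\,\ln\frac{k+1}{2(a_0+1)}.$$

**Proof.** For each excursion, let $a$ be the maximum of $a_0$ and the stages used before it. Let $c$ be the maximum of $a$ and the stages it uses. We count only excursions with $c>a$.

Let $D$ be the length of such an excursion, and let $b$ be the maximum of $a$ and its highest type. We have $D\ge2(c-1)$, except for the last excursion, where $D\ge c$. By Lemma 6.3 (or trivially, if $b=a$), we have $b\le c$, and the initial piece of length $b-1$ has types at most $a$. The excursion thus costs at least
$$\frac{b-1}{a+1}+\frac{D-b+1}{b+1}\ \ge\ \frac{b+1}{a+1}+\frac{D+4}{b+1}-1-\frac4{a_0}\ \ge\ 2y-1-\frac4{a_0},$$
where $y=\sqrt{(D+4)/(a+1)}\ge1$. Since $2y-1\ge1$, Lemma 2.1 bounds this from below by
$$\Big(1-\frac4{a_0}\Big)(2y-1)\ \ge\ \Big(1-\frac4{a_0}\Big)\rho\,\ln\frac{D+4}{2(a+1)}.$$
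The logarithm is at least $\ln\frac{c+1}{a+1}$, less $\ln2$ for the last excursion. The sum telescopes from $a_0$ to $k$. ∎

We have $\mathcal H\le1+\ln k$. Choose $a_0$ large, then $k$ large, and then, given $K$, choose $Q$ large. Lemmas 6.1, 6.2 and 6.4 give the following, with $K=4$ for the last sentence.

**Theorem 6.5** *For every $\epsilon>0$ there is a $k$ with the following property. For every $K$, there is an instance with $k$ types, unit demands and equal edge lengths in which every solution of building cost at most $K\cdot\mathrm{LP}$ has routing cost at least $(\rho-\epsilon)\mathrm{LP}$. In particular, the integrality gap over all instances is at least $\rho$.*

Call a factor $c$ *attainable* if there is a constant $K$ such that, for every instance and every optimal fractional solution, some solution has building cost at most $KB$ and routing cost at most $cR$.

**Corollary 6.6** *The infimum of the attainable factors is $\rho$.*

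**Proof.** An optimal fractional solution has $B,R\le\mathrm{LP}$, so Theorem 6.5 excludes every $c<\rho$.

Conversely, let $B'$ and $R'$ be the random costs in Theorem 5.4, with $\mathbb EB'\le K_0B$. If $B=0$, then $B'=0$ almost surely and we are done. Otherwise, some outcome has $R'/R+\epsilon B'/(K_0B)\le\rho+2\epsilon$. This outcome shows that $\rho+2\epsilon$ is attainable. ∎

## 7 Conclusion

The two bounds meet because they describe the same route. In the lower bound, an excursion can gain a discount at one depth and gain another on returning to a source. In the rounding, these two gains come from the sample and the hub.

### 7.1 Open questions

We do not determine the integrality gap for the total cost, which may exceed $\rho$. Our lower bound uses many types, and the best routing factor for a fixed number of types remains open. We have not optimized the factor $\epsilon^{-6}$. Finally, can the running time and building factor of Theorem A.1 be made polynomial in $1/\epsilon$?

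## A Routing cost bound improvement

A stronger program can coordinate many upgrades along one path, so that a walk rarely needs to return to a source.

**Theorem A.1** *For every fixed $\epsilon>0$ there is a randomized polynomial-time algorithm with the following guarantee. Suppose it is given an instance and a budget $B$, and some monotone tree has building cost at most $B$ and routing cost $R^*$. Then it returns a tree solution with expected building cost $O_\epsilon(B)$ and expected routing cost at most $(1+\epsilon)R^*$.*

### A.1 The lifted program

Prune the types as in Section 3.1. Let $h_n=h_0(1+\epsilon)^n$, where now $h_0=\epsilon r_{k-1}\min_el_e$. Let $h_N$ be the first of these to exceed the total length of $G$. Attach a pendant edge of length $2h_N$ to $t$. Paths that have reached $t$ continue along it with type $k$.

Let $s=\lceil\epsilon^{-2}\rceil$, and fix a residue $\omega$ modulo $s$. Split $\{0,\dots,N\}$ into intervals that end at $N$ and at each $n\equiv\omega$. Put $w_n=3h_n$ if $n$ ends an interval, and $w_n=\epsilon h_n$ otherwise.

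Consider an interval $I=\{f,\dots,g\}$, and let $\eta=\epsilon^2h_f$. Cut each edge into the fewest equal *cells* of length at most $\eta$. Keep the cells that come within $2h_g$ of $V$; there are $O_\epsilon(1)$ per edge. From now on, distances to a cell refer to its midpoint.

A *site* is a pair $(c,i)$ of a cell and a type, where $i=k$ exactly when $c$ is on the pendant edge. A *signature* is a sequence of sites $(c_n,i_n)$ indexed by a final segment of $I$. Its *parent* is obtained by deleting its first site. The signatures form a tree of polynomial size and depth at most $s$, rooted at the empty signature.

A signature indexed by all of $I$ is *admissible* for $v$ if
$$d(v,c_n)\le h_n+2\eta\quad(n\in I),\qquad d(c_n,c_{n+1})\le\epsilon h_n+\eta\quad(f\le n<g),$$
and $i_N=k$ in case $N\in I$.

The program has capacities $x_e^i\ge0$ for $1\le i<k$, which define measures $\mu_i$ as before. They must satisfy $\sum_ip_i|\mu_i|\le6B$. For each interval, it also has a value $y(\sigma)\ge0$ for each signature, and for each source $v$ a probability distribution $\pi_v$ on its admissible signatures. The constraints are:

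- **(a)** $y(\emptyset)=1$, and $y(\sigma)\le y(\text{parent of }\sigma)$.
- **(b)** $\pi_v(\text{signatures ending in }\sigma)\le y(\sigma)$.
- **(c)** For $n\in I$ and each site $(c,i)$ with $1\le i<k$, the signatures starting at index $n$ with $(c,i)$ have total $y$-value at most $\mu_i(c)/\eta$.
- **(d)** For $n\in I$ and $1\le i<k$, if $d(v,t)>2h_n$, then $x^i$ supports a flow of value $\pi_v(i_n\ge i)$ from $\mathrm{Ball}(v,2h_n)$ to $t$.

Let $\Gamma_v(I)=\mathbb E_{\pi_v}\sum_{n\in I}w_nr_{i_n}$. We minimize $\sum_v\mathrm{dem}_v\sum_I\Gamma_v(I)$, and keep the best $\omega$.

**Lemma A.2** *The minimum is at most $(1+O(\epsilon))R^*$.*

**Proof.** Take the monotone tree after pruning, with the pendant edge added. Let $x_e^i$ indicate the tree edges of $G$ of type at least $i$. The budget constraint follows from (1).

For a point $u$ of the tree and $n\in I$, let $\sigma_n(u)$ list the sites reached by moving forward from $u$ by $h_{n'}-h_n$, for $n'=n,\dots,g$. It is defined when all these points exist and lie in kept cells. For $\sigma$ starting at index $n$, let $\eta\,y(\sigma)$ be the length of $\{u:\sigma_n(u)=\sigma\}$.

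This set lies in one cell, which gives $y(\sigma)\le1$ and (c). For $n<g$, moving forward by $\epsilon h_n$ maps the set injectively, preserving length, into the corresponding set of the parent. This gives (a).

Let $P_v$ be the tree path of $v$. Let $\pi_v$ be the distribution of $\sigma_f(P_v(h_f+\xi))$ for $\xi$ uniform in $[0,\eta]$. These signatures are admissible. Constraint (b) holds because $\xi\mapsto P_v(h_n+\xi)$ is injective and preserves length. If $\pi_v(i_n\ge i)>0$, then $P_v$ has type at least $i$ from length $2h_n$ onward. This gives (d).

Let $r(h)$ be the rate on $P_v$ after length $h$. It is nonincreasing, so $r_{i_n}\le r(h_n)$ and $\sum_n\epsilon h_nr(h_n)\le(1+\epsilon)\,\mathrm{route}(v)$. For $n<N$, the average of $w_n$ over $\omega$ is at most $(1+3\epsilon)\epsilon h_n$, while $r(h_N)=0$. Hence some $\omega$ gives the bound. ∎

### A.2 Rounding and building cost

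Put $\delta=\epsilon/(4s)$. Let $H_i(v)$ be the minimum of $d(v,t)$ and all values $2h_n$ with $\pi_v(i_n\ge i)\ge\delta$. By (d), Lemma 3.2 gives backbones such that
$$\pi_v(i_n\ge i)\ge\delta\quad\Longrightarrow\quad d(v,F_i)\le8h_n.\tag{4}$$
For $i=0$ this is trivial, and for $i=k$ it follows from admissibility.

Start with $W_i=F_i$. In each interval, run $\Lambda'=\lceil8(s+1)/\epsilon^2\rceil$ independent trials of the rounding of [5]. A trial selects the root, and then selects each child $\sigma$ of a selected signature independently with probability $y(\sigma)/y(\text{parent of }\sigma)$. Thus $\sigma$ is selected with probability $y(\sigma)$.

Whenever a selected signature starts with $(c,i)$, where $1\le i<k$ and $\eta<d(c,F_i)\le10h_g$, add the midpoint of $c$ to $W_i$.

**Lemma A.3** $\mathbb E\,\mathrm{tour}(W_i)=O_\epsilon(|\mu_i|)$ *for $1\le i<k$.*

**Proof.** By (c), the midpoint of $c$ is added with probability at most $\Lambda's\mu_i(c)/\eta$. A round trip to it from $F_i$ has length at most $20h_g=O_\epsilon(\eta)$. All points of an eligible cell are at distance between $\eta/2$ and $11h_g$ from $F_i$. A given point satisfies this for only $O_\epsilon(1)$ intervals. Sum over the cells and add $\mathrm{tour}(F_i)$. ∎

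### A.3 Routing cost

**Lemma A.4** $\mathbb E\,\varphi(v)\le(1+O(\epsilon))\sum_I\Gamma_v(I)+2h_0$.

**Proof.** Fix an interval $I$. Call a signature in the support of $\pi_v$ *good* if $\sum_nw_nr_{i_n}\le(1+\epsilon)\Gamma_v(I)$ and its level at each index $n$ satisfies the hypothesis of (4). By Markov's inequality and a union bound, the good signatures have mass $\beta\ge\epsilon/(1+\epsilon)-s\delta\ge\epsilon/4$.

In one trial, let $X$ be the sum of $\pi_v(\sigma)/y(\sigma)$ over the selected good signatures. Then $\mathbb EX=\beta$. Write $\sigma\wedge\sigma'$ for the deepest common ancestor. By (b),
$$\mathbb EX^2=\sum_{\sigma,\sigma'\text{ good}}\frac{\pi_v(\sigma)\pi_v(\sigma')}{y(\sigma\wedge\sigma')}\le(s+1)\beta.$$
So $\Pr[X>0]\ge\beta/(s+1)$. Say that the interval *succeeds* if some trial selects a good signature. It fails with probability at most $e^{-2/\epsilon}\le\epsilon^2$.

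We build a walk that handles the intervals in order, starting and ending each at $v$.

*On success*, take a selected good signature. All its ancestors are selected too. By (4) and admissibility, $d(c_n,F_{i_n})\le10h_n$. So for $1\le i_n<k$, some point of $W_{i_n}$ lies within $\eta$ of $c_n$. For $i_n\in\{0,k\}$, use the midpoint of $c_n$ itself: level 0 is always held, and a walk onto the pendant edge passes through $t$.

Visit these points in order and return to $v$. The first leg has length at most $h_f+3\eta$, and the return has length at most $h_g+3\eta$. For $n<g$, the leg leaving the $n$th point has length at most $\epsilon h_n+3\eta\le(1+3\epsilon)w_n$, and its rate is at most $r_{i_n}$.

*On failure*, let $m_n$ be the highest level with $\pi_v(i_n\ge m_n)\ge1/2$. Then $r_{m_n}\le2\,\mathbb E_{\pi_v}r_{i_n}$. For $n=f,\dots,g$, make a round trip from $v$ to $F_{m_n}$. By (4), it has length at most $16h_n$.

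Call the first leg, or the first round trip, the *opening* of the interval. Its expected length is at most $(1+19\epsilon^2)h_f$, independently of earlier intervals. Charge it to the preceding interval. The very first opening costs at most $2h_0$ in expectation.

In a successful interval, the return and the next opening have expected total length at most $3h_g=w_g$, and their rate is at most $r_{i_g}$. Such an interval is therefore charged at most $(1+3\epsilon)(1+\epsilon)\Gamma_v(I)$ in expectation.

In a failed interval, the move that follows the trip to $F_{m_n}$ has expected length $O(w_n/\epsilon)$ and rate at most $r_{m_n}$. Such an interval is charged $O(1/\epsilon)\Gamma_v(I)$, and this happens with probability at most $\epsilon^2$.

Since the level at index $N$ is $k$, the walk visits $t$. Stop it at its first visit, and sum the charges. ∎

Every path from a source to $t$ costs at least $h_0/\epsilon$, so the terms $2h_0$ contribute at most $2\epsilon R^*$. Theorem A.1 now follows from Lemmas A.2–A.4, the budget constraint and Lemma 3.1, after rescaling $\epsilon$.
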